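# The Price of Private Group Memberships in Facility Location Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Guo and Zhou (2026) showed that one facility on the line can be placed strategyproofly within a factor $2$ of the optimal maximum group effect, provided that group memberships are public. We determine how much of this guarantee survives when agents can also misreport their groups. For group weights $w_1,\dots,w_m>0$, let $H=\sum_j w_{\max}/w_j$ and $W=w_{\max}/w_{\min}$.

For one facility and the weighted total group cost, in the worst case over the number of agents, the optimal deterministic ratio is $H$. If $m\ge2$, every mechanism that is strategyproof in expectation has ratio at least
$$1+\frac{H(H-1)}{1+2\sqrt{H(H-1)}}\;>\;\frac{H+1}{2}.$$
A quantile mechanism attains this bound exactly when $H\ge100$, and within an additive $0.53$ otherwise. For one facility, the weighted maximum group cost and at least four agents, the optimal deterministic and randomized ratios are $1+W$ and $1+W/2$.

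We also determine the deterministic single-facility ratio up to an additive $1$ when memberships are partially verifiable, and we give bounds for several facilities.

## 1 Introduction

Group-fair facility location gives priority to agents according to the groups they belong to. Guo and Zhou [6] formalized this through the *maximum group effect* of Marsh and Schilling [9], which is the largest weighted total or maximum distance of any group. Their BALANCED and MAJOR-PHANTOM mechanisms have ratio $2$, regardless of the number of groups and of their weights.

Both mechanisms take memberships as given. Yet attributes such as need or socioeconomic status are often self-declared, and a mechanism that favors a group gives agents a reason to claim membership in it. We ask whether the factor $2$, or any constant, is achievable when such claims cannot be checked.

It is not, even with randomization. With $m$ equally weighted groups and total group costs, the optimal deterministic ratio is $m$ and the optimal randomized ratio is about $m/2$. The loss is caused by false claims of membership. If agents can only conceal memberships, the factor $2$ survives.

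### 1.1 Related Work

Procaccia and Tennenholtz [11] proved the tight bounds $2$ (deterministic) and $3/2$ (randomized) for the maximum cost. Zhou, Li and Chan [12] carried these lower bounds over to group-fair objectives and analyzed the median mechanism for them. Guo and Zhou [6] added weights and overlapping groups. They showed that the median has ratio $1+(m-1)W$ for the total group cost, and that any agent's location gives $1+W$ for the maximum group cost. Our deterministic single-facility upper bounds for private memberships are essentially these, and the matching lower bounds are new. Peng and Zhou [10] studied misreported memberships in a different model, where groups cause congestion and the objective is the social or maximum cost. We know of no earlier single-facility lower bound for the maximum group effect that grows with $m$ or $W$.

We use several existing ideas. Deviations by co-located agents are the partial group strategyproofness of Lu et al. [8], which Hastings and Ivkov [7] also use for maximum-cost lower bounds. Our mechanism applies the left–right–middle lottery of [11] to random quantiles. Related families appear in Feldman and Wilf [2] and in Feldman, Fiat and Golomb [1]. Restricted misreports go back to Green and Laffont [5]. For two facilities we rely on the characterization of Fotakis and Tzamos [4].

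**Roadmap.** Section 2 gives the model and summarizes the results. Section 3 treats one facility and Section 4 treats several. One calculation is deferred to the appendix.

## 2 Model and Contributions

### 2.1 Facility Location Games

There are $n$ agents and $m$ groups with public weights $w_j>0$. Agent $i$ has type $\theta_i=(x_i,g_i)$, where $x_i\in\mathbb R$ is her location and the nonempty set $g_i\subseteq[m]$ is her *label*. Group $j$ is $G_j=\{i:j\in g_i\}$. Unless stated otherwise, both $x_i$ and $g_i$ are private.

A mechanism $f$ maps each profile $\boldsymbol\theta$ to a possibly random placement of $k$ facilities. We write $c(Y,x)$ for the distance from $x$ to the nearest facility of a placement $Y$.

**Definition 2.1 (Strategyproofness).** A mechanism $f$ is strategyproof if, for all $\boldsymbol\theta$, $i$ and $\theta_i'$,
$$\mathbb E\,c(f(\boldsymbol\theta),x_i)\le \mathbb E\,c(f(\theta_i',\boldsymbol\theta_{-i}),x_i).$$

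We do not assume anonymity.

### 2.2 Maximum Group Effect

The objective is $\mathrm{mge}(Y)=\max_jE_j(Y)$. An empty group has effect $0$. Otherwise the effect takes one of two forms:

- **Weighted total group cost (wTGC):** $E_j(Y)=w_j\sum_{i\in G_j}c(Y,x_i)$.
- **Weighted maximum group cost (wMGC):** $E_j(Y)=w_j\max_{i\in G_j}c(Y,x_i)$.

Let $\mathrm{OPT}=\min_Y\mathrm{mge}(Y)$.

**Definition 2.2 (Approximation Ratio).** The ratio of $f$ is the least $\rho$ such that $\mathbb E\,\mathrm{mge}(f(\boldsymbol\theta))\le\rho\cdot\mathrm{OPT}$ on all profiles. The weights are fixed. Unless a statement fixes $n$, profiles of every size are included.

Throughout, we write
$$W=\frac{w_{\max}}{w_{\min}},\qquad H=\sum_{j=1}^m\frac{w_{\max}}{w_j},\qquad p=\sqrt{H(H-1)},\qquad \kappa=\frac{p^2}{2p+1}.$$
Note that $H\ge m$, with equality for equal weights.

### 2.3 Our Contribution

**Optimal Ratios with Private Memberships.** Table 1 lists the main bounds. The lower bounds hold even if every agent belongs to exactly one group, and the upper bounds allow overlapping groups.

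| Setting | Objective | Mechanisms | Optimal ratio | Conditions |
|---|---|---|---|---|
| $k=1$ | wTGC | deterministic | $H$ | |
| $k=1$ | wTGC | randomized | $1+\kappa$ | $H\ge100$ |
| $k=1$ | wTGC | randomized | in $[1+\kappa,\ 1.53+\kappa]$ | $m\ge2$ |
| $k=1$ | wMGC | deterministic |  $1+W$ | $n\ge4$ |
| $k=1$ | wMGC | randomized | $1+W/2$ | $n\ge4$ |
| $k=2$ | wTGC | deterministic | $1+(n-2)W$ | $n\ge5$, $m\ge2$ |
| $k=2$ | wMGC | deterministic | $1+W$ | $n\ge5$, $m\ge2$ |
| $k\ge3$ | wMGC | randomized | in $[\frac{k-2}{k-1}W,\ 2W]$ | |

*Table 1: Results for private memberships.*

The main technical result is the exact value $1+\kappa$. The mechanisms behind all of these upper bounds ignore the labels.

**The Value of Verification.** For one facility and any transitive restriction on label misreports, we identify an *inflation factor* $I$ such that the optimal deterministic ratio lies in $[I,I+1]$. For two facilities, wMGC and public labels, we find the optimal deterministic ratio for each fixed assignment of labels to $n\ge3$ agents. It can be as small as $2$ while the worst-case bound $1+W$ of [6] is arbitrarily large.

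## 3 Single-Facility Mechanism Design

Our lower bounds rest on two observations. The first holds for every $k$.

**Lemma 3.1 (cf. [8]).** Let $f$ be strategyproof, and suppose all agents of a set $S$ are located at $z$ in $\boldsymbol\theta$. If $\boldsymbol\theta'$ differs from $\boldsymbol\theta$ only on $S$, then $\mathbb E\,c(f(\boldsymbol\theta'),z)\ge\mathbb E\,c(f(\boldsymbol\theta),z)$.

*Proof.* Change the types one at a time. Each agent is at $z$ just before her type changes, so no step lowers the expected distance from $z$. ∎

**Lemma 3.2.** Let $k=1$ and let $f$ be strategyproof. Fix the labels and divide the agents into two nonempty blocks. The blocks can be placed at two points, at some distance $d>0$, so that one block has expected cost at least $d/2$. If $f$ is deterministic, $d/2$ can be replaced by $d$.

*Proof.* Place the blocks at $0$ and $1$. Their expected costs sum to at least $1$, which gives the first claim.

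Suppose $f$ is deterministic and outputs $y$. If $y\notin(0,1)$, one of the costs is at least $1$. Otherwise move the left block to $y$. It could jointly report $0$, so by Lemma 3.1 the facility remains at $y$. The right block then has cost $d=1-y$. ∎

### 3.1 Weighted Total Group Cost

In this subsection we scale the weights so that $w_1=w_{\max}=1$. Every agent belongs to some group, so for every location $y$,
$$\mathrm{mge}(y)\ \le\ \sum_i|x_i-y|\ \le\ \sum_j\frac{E_j(y)}{w_j}\ \le\ H\cdot\mathrm{mge}(y).\tag{1}$$

We say that $N$ agents are *spread* over a set $A$ of groups if each has a single group in $A$, and each $j\in A$ receives $\frac{N/w_j}{\sum_{a\in A}1/w_a}+O(1)$ of them.

**Theorem 3.3.** For one facility and wTGC, the optimal ratio of a deterministic strategyproof mechanism is $H$.

*Proof.* The median ignores labels, is strategyproof, and minimizes the total distance. By (1), its ratio is at most $H$.

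For the lower bound, take two blocks of $N$ agents, each spread over all groups. By Lemma 3.2, they can be placed at distance $d$ so that one block, located at $z$, has cost at least $d$. Give this block the label $\{1\}$. By Lemma 3.1, the effect of group $1$ is now at least $Nd$. A facility at $z$ has objective value $(N/H+O(1))d$. Let $N\to\infty$. ∎

We turn to randomized mechanisms and assume $m\ge2$, so that $H\ge2$. Define
$$\alpha=\frac{\kappa}{H-1}=\frac H{2p+1},\qquad s=\frac{(H+p+1)^2}{H(2p+1)},\qquad \varepsilon=\frac{\alpha-1/2}{H},\qquad q_0=\frac12-\frac{1/2-\varepsilon}{s}.$$

> **Mechanism 1 (RANDOM-TRIM).**
>
> 1. With probability $2\varepsilon$, set $q=1/2$. Otherwise draw $q$ uniformly from $(q_0,1/2)$.
> 2. Let $a$ be the $\lceil qn\rceil$-th smallest reported location, and let $b$ be the $\lceil qn\rceil$-th largest.
> 3. Output $Y=a$, $\frac{a+b}2$ or $b$ with probabilities $\frac14$, $\frac12$ and $\frac14$.

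For the analysis, let $Z$ be $a$ or $b$ with equal probability. Suppose a fraction $r$ of the agents lies strictly to the right of a point $t$. Then $b>t$ if and only if $q\le r$, and $a>t$ if and only if $q>1-r$. Hence $\Pr[Z>t]=\mu(r)$, where
$$\mu(r)=\begin{cases}\max\{0,\ \frac12-\varepsilon+s(r-\frac12)\}&\text{if } r<\frac12,\\[2pt] \frac12&\text{if } r=\frac12,\\[2pt] \min\{1,\ \frac12+\varepsilon+s(r-\frac12)\}&\text{if } r>\frac12.\end{cases}$$
The same holds with left and right exchanged. The next lemma is proved in Appendix A.

**Lemma 3.4.** Let $H\ge2$.

(a) We have $\frac12<\alpha<0.53$ and $\frac14\le q_0<\frac12$. Moreover, $\mu(r)=0$ for $r\le\frac14$, and $\mu(r)\le2r-\frac12$ for $\frac14\le r\le\frac12$.

(b) For $r\in[0,1]$, we have $\mu(r)(1-r)\le\alpha r$. For $r\le\frac9{20}$, we have $\mu(r)(1-r)\le(\alpha-\frac1{90})r$.

(c) If $H\ge100$, then $\Pr[q>\frac9{20}]\le0.21$, and every random variable $r$ with values in $[q_0,1]$ satisfies
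$$H\cdot\mathbb E[\mu(r)(1-r)]\le\mathbb E[r]\cdot\bigl(\kappa+\mathbb E[\mu(r)]\bigr).$$

**Theorem 3.5.** For $m\ge2$, RANDOM-TRIM is strategyproof and has ratio at most $1+\kappa+\alpha$ for wTGC. If $H\ge100$, its ratio is at most $1+\kappa$.

*Proof.* **Strategyproofness.** Fix $q$. An agent at $z$ has expected cost $\frac14(|A|+|B|+|A+B|)$, where $A=a-z$ and $B=b-z$. A misreport can only move an order statistic away from $z$. Moving $A$ away from $0$ by $t$ adds $t$ to $|A|$ and subtracts at most $t$ from $|A+B|$. The same holds for $B$, so her cost does not decrease.

**Approximation Ratio.** If $\mathrm{OPT}=0$, all agents coincide and the mechanism is optimal. Otherwise give each agent mass $1/n$, and translate and scale the line so that $0$ is optimal and $\mathrm{OPT}=1$.

Let $F(y)=\mathrm{mge}(y)-1$. This function is convex, so $\mathbb E[F(Y)\mid q]\le\mathbb E[F(Z)\mid q]$.

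For $t\ge0$, let $r(t)$ be the mass strictly to the right of $t$, and let $\ell(t)$ be the mass strictly to the left of $-t$. Let $r_j(t)$ be the part of $r(t)$ that belongs to $G_j$. Put $C_+=\int_0^\infty r$ and $C_-=\int_0^\infty\ell$. By (1), we have $C:=C_++C_-\le H$.

For $y\ge0$,
$$E_j(y)\le E_j(0)-w_j\int_0^yr_j+\int_0^y(1-r).\tag2$$
In particular $F(y)\le\int_0^y(1-r)$, and a symmetric bound holds for $y\le0$. Therefore
$$\mathbb EF(Y)\le\int_0^\infty\mu(r)(1-r)+\int_0^\infty\mu(\ell)(1-\ell).\tag3$$
By Lemma 3.4(b), this is at most $\alpha H=\kappa+\alpha$, which proves the first bound.

Now let $H\ge100$. We must show that $\mathbb EF(Y)\le\alpha H-\alpha=\kappa$.

**Case 1: $r(50)<\frac9{20}$ and $\ell(50)<\frac9{20}$.** Since $r+\ell\le1$, we have $\int_{50}^\infty(r+\ell)\ge C-50$. By (3) and Lemma 3.4(b),
$$\mathbb EF(Y)\le\alpha C-\frac{C-50}{90}\le\alpha H-\frac{H-50}{90}\le\alpha H-\frac59<\kappa.$$

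In the remaining cases we may assume by symmetry that $r(50)\ge\frac9{20}$. Put
$$\gamma=1-r(20)+\tfrac1{20}\le\tfrac35.$$
When the facility moves left past $-t$, only the agents in $[-t,\infty)$ become worse off. Those in $[-t,20]$ have mass $1-\ell(t)-r(20)$. Those of $G_j$ beyond $20$ have weighted mass at most $\frac1{20}$, because $E_j(0)\le1$. Hence, for $u\ge0$,
$$F(-u)\le\int_0^u(\gamma-\ell(t))\,dt,\tag4$$
and the integrand is positive.

**Case 2: $r(50)\ge\frac9{20}$ and $C_-\ge2$.** We have $\mu(\ell)(\gamma-\ell)\le\ell/4$. This is trivial for $\ell\le\frac14$. In the other ranges it follows from Lemma 3.4(a) and $\gamma\le\frac58$:

- If $\frac14<\ell\le\frac38$, then $\mu(\ell)\le\frac23\ell$ and $\gamma-\ell\le\frac38$.
- If $\frac38<\ell\le\frac12$, then $\mu(\ell)\le\ell$ and $\gamma-\ell\le\frac14$.
- If $\ell>\frac12$, then $\mu(\ell)\le2\ell$ and $\gamma-\ell\le\frac18$.

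Using (4) for the outcomes to the left of $0$, we obtain
$$\mathbb EF(Y)\le\alpha C_++\tfrac14C_-\le\alpha H-2\left(\alpha-\tfrac14\right)\le\kappa.$$

**Case 3: $r(50)\ge\frac9{20}$ and $C_-<2$.** Let $\tau=\min\{t\ge0:r(t)\le q_0\}$. Then $\tau>50$, and $b\le\tau$ for every $q$. Define
$$\lambda=\min\Bigl\{1,\ C_-+\int_\tau^\infty r\Bigr\},\qquad \Psi(y)=\int_0^y\Bigl(1-r(t)-\frac{1-\lambda}\tau\Bigr)dt.$$
The function $\Psi$ is convex and $\Psi(0)=0$. Write $Z^+=\max\{Z,0\}$. We proceed in three steps.

*Step 1: $F\le\Psi$ on $[0,\tau]$.* Let $P_j=w_j\int_0^\tau r_j$. The quantity $E_j(0)-P_j$ is at most $1$ and at most $C_-+\int_\tau^\infty r$, so it is at most $\lambda$. Since $r_j$ is nonincreasing,
$$E_j(0)-w_j\int_0^yr_j\ \le\ \Bigl(1-\frac y\tau\Bigr)E_j(0)+\frac y\tau\bigl(E_j(0)-P_j\bigr)\ \le\ 1-(1-\lambda)\frac y\tau.$$
Substituting this in (2) proves the claim.

*Step 2: $\mathbb E\Psi(Z^+)\le\kappa$.* Let a bar denote the average over $t\in(0,\tau)$, where $r(t)>q_0$. Put $e=\overline{\mu(r)(1-r)}\,/\,\bar r$. Lemma 3.4 gives $e\le\alpha$ and $He-\overline{\mu(r)}\le\kappa$. Also $\tau\bar r=\int_0^\tau r\le H-\lambda$. Thus
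$$\mathbb E\Psi(Z^+)=\tau\bar re-(1-\lambda)\overline{\mu(r)}\ \le\ \lambda(H-1)e+(1-\lambda)\bigl(He-\overline{\mu(r)}\bigr)\ \le\ \kappa.$$

*Step 3: $\mathbb EF(Y)\le\mathbb E\Psi(Z^+)$.* We show that the gain from the midpoint pays for the outcomes to the left of $0$. Let
$$u=u(q)=\max\{-a,0\},\qquad \Delta(q)=\mathbb E[F(Y)-\Psi(Z^+)\mid q].$$
The function $u$ is nonincreasing. For $t<u$ we have $\ell(t)\ge q>\frac14$. Hence $qu\le C_-<2$, so $u<8$. By (4), we also have $F(y)\le u(\gamma-q)$ for all $y\in[-u,0]$.

If $q>\frac9{20}$, convexity of $F$ and Step 1 give $\Delta(q)\le u(\gamma-q)\le0.15\,u$.

If $q\le\frac9{20}$, we claim that $\Delta(q)\le-0.045\,u$. For $u=0$ this again follows from convexity and Step 1. For $u>0$, note that $b>50$, so the midpoint $(b-u)/2$ exceeds $20$. Beyond $20$, the slope of $\Psi$ is at least $1-r(20)-\frac1{50}=\gamma-0.07$. Consequently,
$$\Psi\Bigl(\frac{b-u}2\Bigr)\le\Psi\Bigl(\frac b2\Bigr)-\frac u2(\gamma-0.07)\le\frac{\Psi(b)}2-\frac u2(\gamma-0.07).$$
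Here $\mathbb E[\Psi(Z^+)\mid q]=\Psi(b)/2$, so
$$\Delta(q)\le\frac{u(\gamma-q)}4+\frac12\Psi\Bigl(\frac{b-u}2\Bigr)+\frac{\Psi(b)}4-\frac{\Psi(b)}2\le-\frac u4(q-0.07)\le-0.045\,u.$$

By the monotonicity of $u$ and Lemma 3.4(c),
$$\mathbb E\Delta(q)\le(0.21\cdot0.15-0.79\cdot0.045)\,u(\tfrac9{20})\le0.$$
Steps 2 and 3 give $\mathbb EF(Y)\le\kappa$. ∎

We next prove the matching lower bound. It uses two blocks of unequal size, with a different deviation for each.

**Theorem 3.6.** For one facility, wTGC and $m\ge2$, every randomized strategyproof mechanism has ratio at least $1+\kappa$, which exceeds $(H+1)/2$.

*Proof.* Suppose the ratio $\rho$ is finite. Place $N$ agents at $0$, spread over all groups. Place $M=\lceil(p+1)N/H\rceil$ agents at $1$, spread over groups $2,\dots,m$. Let $\phi_0$ and $\phi_1$ be the expected costs at $0$ and at $1$, so that $\phi_0+\phi_1\ge1$. Asymptotic notation refers to $N\to\infty$.

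**Deviation of the right block.** Give the agents at $1$ the label $\{1\}$. Let $n_1=N/H+O(1)$ be the number of members of group $1$ at $0$. A facility at $1$ shows that $\mathrm{OPT}\le N/H+O(1)$. For every $y$,
$$E_1(y)=n_1|y|+M|y-1|\ge n_1+(M-n_1)|y-1|.$$
Lemma 3.1 gives $n_1+(M-n_1)\phi_1\le\rho\,(N/H+O(1))$. Hence
$$\phi_1\le\frac{\rho-1}p+o(1).$$

**Deviation of the left block.** Starting again from the original profile, give the agents at $0$ the label $\{1\}$, and move one of them to $-B$, where $B=M/(H-1)$. A facility at $0$ shows that $\mathrm{OPT}\le B+O(1)$. For every $y$,
$$E_1(y)=(N-1)|y|+|y+B|\ge B+(N-2)|y|.$$
Lemma 3.1 gives $B+(N-2)\phi_0\le\rho\,(B+O(1))$. Hence
$$\phi_0\le\frac{(\rho-1)(p+1)}{p^2}+o(1).$$

Adding the two bounds and letting $N\to\infty$ yields $1\le(\rho-1)(2p+1)/p^2$, that is, $\rho\ge1+\kappa$. Finally, $\kappa=\alpha(H-1)>(H-1)/2$. ∎

**Corollary 3.7.** For one facility, wTGC and $H\ge100$, RANDOM-TRIM is an optimal randomized strategyproof mechanism, with ratio exactly $1+\kappa$.

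### 3.2 Weighted Maximum Group Cost

For wMGC we obtain both optimal ratios for all weights.

**Theorem 3.8.** For one facility, wMGC and every $n\ge4$, the optimal strategyproof ratio is $1+W$ for deterministic mechanisms and $1+W/2$ for randomized mechanisms.

*Proof.* **Upper Bounds.** Let $a$ and $b$ be the leftmost and rightmost locations, and let $y^*\in[a,b]$ be optimal. Every agent is within $\mathrm{OPT}/w_{\min}$ of $y^*$, and
$$\mathrm{mge}(y)\le\mathrm{OPT}+w_{\max}|y-y^*|.$$
So the strategyproof mechanism that outputs $a$ has ratio at most $1+W$.

The lottery on $a,\frac{a+b}2,b$ with probabilities $\frac14,\frac12,\frac14$ is strategyproof, as in Theorem 3.5. Its expected distance from $y^*$ is $\frac12\max\{y^*-a,\,b-y^*\}$. Its ratio is therefore at most $1+W/2$.

**Lower Bounds.** Put all agents in a lightest group, and form two blocks of at least two agents each. By Lemma 3.2, the blocks can be placed at distance $d$ so that one of them, located at $z$, has expected cost at least $\beta d$. Here $\beta=1$ in the deterministic case and $\beta=\frac12$ otherwise.

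Move this block to a heaviest group, and divide it between the two points $z\pm d/W$. A facility at $z$ shows that $\mathrm{OPT}\le w_{\min}d$. For every $y$,
$$\mathrm{mge}(y)\ge w_{\max}\bigl(d/W+|y-z|\bigr).$$
By Lemma 3.1, the ratio is at least $1+\beta W$. ∎

### 3.3 Partially Verifiable Memberships

Fix a set of admissible labels and a reflexive, transitive relation $\to$ on it. An agent with label $g$ may report any location, but she may report a label $g'$ only if $g\to g'$. Strategyproofness is required only for these reports, and Lemma 3.1 remains valid for them.

For a list $\mathbf g$ of labels, let its *load* $\|\mathbf g\|$ be the objective value when agents with these labels each have cost $1$ and no one else is present. The empty list has load $0$. The *inflation factor* is
$$I=\sup\Bigl\{\frac{\|\mathbf g'\|}{\|\mathbf g\|}:\ \mathbf g\text{ is nonempty and }g_i\to g_i'\text{ for all }i\Bigr\}.$$

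Let $\hat g=\bigcup_{g\to g'}g'$ be the set of groups that an agent with label $g$ can claim. Then $\|\hat{\mathbf g}\|\le I\|\mathbf g\|$. Indeed, the load $\|\hat{\mathbf g}\|$ is attained by a single group, and all agents who can claim that group may do so simultaneously.

> **Mechanism 2 (CLOSED-BALANCED).** Let $L(y)=\{i:x_i\le y\}$ and $R(y)=\{i:x_i>y\}$. Output the smallest $y$ such that $\|\hat{\mathbf g}_{L(y)}\|\ge\|\hat{\mathbf g}_{R(y)}\|$.

For wTGC, this is the BALANCED mechanism of [6], run after placing each agent in every group she could claim.

**Theorem 3.9.** For one facility and either objective, CLOSED-BALANCED is strategyproof under $\to$ and has ratio at most $I+1$. Every mechanism that is strategyproof under $\to$ has ratio at least $I$ if it is deterministic, and at least $I/2$ if it is randomized.

*Proof.* **Strategyproofness.** By transitivity, a misreport can only shrink $\hat g_i$. Let $y$ be the truthful outcome.

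Suppose $x_i<y$. At any point of $[x_i,y)$, a misreport by $i$ can only lower the left load and raise the right load. The test still fails at these points, and hence at all smaller points. So the outcome is at least $y$.

Suppose $x_i>y$. At $y$, a misreport can only raise the left load and lower the right load. So the outcome is at most $y$.

**Approximation Ratio.** Let $y^*$ be optimal. Suppose $d=y^*-y>0$, and write $L=L(y)$ and $R=R(y)$. The agents in $L$ are at distance at least $d$ from $y^*$, so $\mathrm{OPT}\ge d\|\mathbf g_L\|$. Only agents in $R$ can be farther from $y$ than from $y^*$. Therefore
$$\mathrm{mge}(y)-\mathrm{OPT}\le d\|\mathbf g_R\|\le d\|\hat{\mathbf g}_R\|\le d\|\hat{\mathbf g}_L\|\le I\cdot\mathrm{OPT}.$$
If $y^*<y$, argue symmetrically with the sets $\{i:x_i\ge y\}$ and $\{i:x_i<y\}$, using that the test fails just to the left of $y$.

**Lower Bounds.** Take lists with $g_i\to g_i'$ for all $i$. Apply Lemma 3.2 to two blocks that both have labels $\mathbf g$. Relabel the block with high cost, located at $z$, as $\mathbf g'$. Then $\mathrm{OPT}\le d\|\mathbf g\|$, while $\mathrm{mge}(y)\ge\|\mathbf g'\|\cdot|y-z|$ for every $y$. Lemma 3.1 gives both bounds. ∎

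**Corollary 3.10.** Consider one facility and wTGC, with all nonempty labels admissible. If agents can only conceal memberships, BALANCED is strategyproof with ratio at most $2$. If they can only add memberships, the optimal deterministic ratio is $H$.

*Proof.* In the first case $\hat g=g$ and $I=1$. In the second, a large block spread over all groups can add a heaviest group to every label, so $I\ge H$. The median attains $H$. ∎

## 4 Multi-Facility Mechanism Analysis

For two facilities, ENDPOINT outputs the leftmost and rightmost locations. It ignores labels, and its ratio is at most $1+(n-2)W$ for wTGC and $1+W$ for wMGC [6, Section 4]. We use the following characterization.

**Theorem 4.1 (Fotakis and Tzamos [4]).** Consider a deterministic strategyproof two-facility mechanism on the line with a bounded ratio for the total distance.

(i) If $n=3$, there is an agent such that the mechanism agrees with ENDPOINT on every profile of three distinct locations in which she is not in the middle.

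(ii) If $n\ge5$, either the mechanism is ENDPOINT, or some agent (a dictator) always has a facility at her location.

For fixed labels, both objectives are within constant factors of the total distance. By Lemma 3.1, three blocks of co-located agents can be treated as three agents. So part (i) applies to any three blocks under any deterministic strategyproof mechanism with a finite ratio. We call the block that it provides *exceptional*.

**Proposition 4.2.** For two facilities, private labels, $m\ge2$ and $n\ge5$, the optimal deterministic strategyproof ratio is $1+(n-2)W$ for wTGC and $1+W$ for wMGC.

*Proof.* Consider a mechanism with a finite ratio, and put all agents in a lightest group. Form two singleton blocks and one block of $n-2$ agents. If there is a dictator, make her one of the singletons, which is then the exceptional block.

Place the singletons at $0$ and $2$, and the large block at $1$. By Theorem 4.1, the outcome is $\{0,2\}$. Now move the large block to a different group of weight $w_{\max}$. By Lemma 3.1, the objective value is at least $V$, where $V=(n-2)w_{\max}$ for wTGC and $V=w_{\max}$ for wMGC.

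Facilities at $V/(V+w_{\min})$ and $2$ achieve the value $Vw_{\min}/(V+w_{\min})$. The ratio is therefore at least $1+V/w_{\min}$, which matches ENDPOINT. ∎

With public labels, ENDPOINT can be far from optimal. Let $\omega_i=\max_{j\in g_i}w_j$, and number the agents so that $\omega_1\ge\dots\ge\omega_n$.

**Theorem 4.3.** For two facilities, wMGC and any fixed public labels of $n\ge3$ agents, the optimal deterministic strategyproof ratio is $1+\omega_2/\omega_n$.

*Proof.* **Upper Bound.** Use the strategyproof DICTATORIAL mechanism of [4, 8], with agent $1$ as dictator. Translate so that $x_1=0$, and let $-b$ and $a$ be the extreme locations. If $a\ge b$, the facilities are at $0$ and $y=\max\{a,2b\}$. The other case is the mirror image.

Suppose agent $i$ has cost $c>0$, so that $i\ne1$. Then she, agent $1$ and a third agent are pairwise at distance at least $c$:

- If $x_i<0$, then $c\le b\le a$. Take a rightmost agent.
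- If $x_i>0$ and $y=a$, then $c=\min\{x_i,a-x_i\}$. Take a rightmost agent.
- If $x_i>0$ and $y=2b>a$, then $c\le\min\{x_i,b\}$. Take a leftmost agent.

Two of these three agents share a facility in an optimal solution. At least one of the two has weight at least $\omega_i$. Hence $c\le\mathrm{OPT}\cdot(1/\omega_i+1/\omega_n)$, which gives $\omega_ic\le(1+\omega_2/\omega_n)\mathrm{OPT}$.

**Lower Bound.** Given a mechanism with a finite ratio, form the blocks $\{1\}$, $\{2,\dots,n-1\}$ and $\{n\}$. One of the first two is not exceptional. Let $V\ge\omega_2$ be its largest weight.

Place this block at $1$, agent $n$ at $0$, and the remaining block at $2$. The outcome is $\{0,2\}$, with objective value $V$. As before, $\mathrm{OPT}\le V\omega_n/(V+\omega_n)$, so the ratio is at least $1+\omega_2/\omega_n$. ∎

For example, with one heavy agent and all other agents equally light, the optimal ratio is $2$ for every $W$.

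Finally, randomization does not remove the dependence on $W$ when there are more facilities.

**Proposition 4.4.** For $k\ge3$, wMGC and private labels, the optimal randomized strategyproof ratio lies between $\frac{k-2}{k-1}W$ and $2W$.

*Proof.* The EQUAL COST mechanism [3] ignores labels, is strategyproof, and has ratio $2$ for the maximum distance, for every $k$. Its ratio for wMGC is therefore at most $2W$.

For the lower bound, take $k-1$ pairs of agents in a lightest group. The agents of a pair are at distance $2$, and different pairs are at distance at least $4k$.

Every placement has total distance at least $2(k-2)$. This is clear if some agent has cost at least $2k$. Otherwise different pairs use different facilities, so at least $k-2$ pairs are each served by a single facility.

Hence some agent has expected cost at least $\frac{k-2}{k-1}$. Move her to a heaviest group, which by Lemma 3.1 does not lower her expected cost. Giving two facilities to her pair and a midpoint to every other pair shows that $\mathrm{OPT}\le w_{\min}$. ∎

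## 5 Conclusion and Discussion

The factor $2$ for the maximum group effect requires that claims of membership can be checked. Without such checks, the optimal single-facility ratios grow linearly in $H$ and in $W$, and randomization saves a factor of about two. With partial checks, the inflation factor determines the deterministic ratio up to an additive $1$.

Two questions remain. For wTGC with $2\le H<100$, our randomized bounds differ by less than $0.53$, and we do not know the exact value. The threshold $100$ was not optimized. Under a general relation $\to$, the optimal randomized ratio lies between $I/2$ and $I+1$, and we have not determined its leading constant.

## References

[1] M. Feldman, A. Fiat and I. Golomb. On voting and facility location. *EC*, 2016.

[2] M. Feldman and Y. Wilf. Randomized strategyproof mechanisms for facility location and the mini-sum-of-squares objective. arXiv:1108.1762, 2011.

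[3] D. Fotakis and C. Tzamos. Strategyproof facility location for concave cost functions. *EC*, 2013.

[4] D. Fotakis and C. Tzamos. On the power of deterministic mechanisms for facility location games. *ACM Transactions on Economics and Computation* 2(4), 2014. See Section 3 of arXiv:1207.0935.

[5] J. R. Green and J.-J. Laffont. Partially verifiable information and mechanism design. *Review of Economic Studies* 53(3), 1986.

[6] Y. Guo and H. Zhou. Minimizing inequity in facility location games. arXiv:2602.01048, 2026.

[7] J. Hastings and M. Ivkov. Maximum-cost strategic facility location: The limits of randomization. arXiv:2608.16019, 2026.

[8] P. Lu, X. Sun, Y. Wang and Z. A. Zhu. Asymptotically optimal strategy-proof mechanisms for two-facility games. *EC*, 2010.

[9] M. T. Marsh and D. A. Schilling. Equity measurement in facility location analysis: A review and framework. *European Journal of Operational Research* 74(1), 1994.

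[10] C. Peng and H. Zhou. Mechanism design for congested facility location. arXiv:2409.20396, 2024.

[11] A. D. Procaccia and M. Tennenholtz. Approximate mechanism design without money. *EC*, 2009.

[12] H. Zhou, M. Li and H. Chan. Strategyproof mechanisms for group-fair facility location problems. *IJCAI*, 2022.

## A Omitted Proof of Lemma 3.4

**Part (a).** Since $(2H-1)^2-4p^2=1$,
$$\alpha-\frac12=\frac1{2(2p+1)(2H-1+2p)}\in(0,\,0.03).$$
In particular $0<\varepsilon<\frac12$. We have $s\ge2$, because $(H+p+1)^2\ge4H(p+1)$. The remaining claims follow from the formulas for $q_0$ and $\mu$.

**Part (b).** Let
$$\delta=\frac{p+1-H}{2(H+p+1)}=\frac{1-\alpha}{2Hs},\qquad r_\pm=\frac12\pm\delta,\qquad \mu_\pm(r)=\frac12\pm\varepsilon+s\Bigl(r-\frac12\Bigr).$$
Then $r_+=\frac{p+1}{H+p+1}$ and $r_-=\frac H{H+p+1}$.

At $r_+$, the functions $\mu_+(r)$ and $\frac{\alpha r}{1-r}$ both have value $\frac{p+1}{2p+1}$ and derivative $s$. At $r_-$, the functions $\mu_-(r)$ and $\frac{\kappa r}{H-(H+1)r}$ both have value $\frac p{2p+1}$ and derivative $s$. These tangencies give the identities
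$$\alpha r-\mu_+(r)(1-r)=s(r-r_+)^2,\tag5$$
$$\kappa r-\mu_-(r)\bigl(H-(H+1)r\bigr)=(H+1)s(r-r_-)^2.\tag6$$

Put $D(r)=\alpha r-\mu(r)(1-r)$ and
$$Q(r)=\kappa r+r\mu(r)-H\mu(r)(1-r)=(H-1)D(r)+\mu(r)(2r-1).\tag7$$

We check that $D\ge0$ on $[0,1]$:

- For $r\ge\frac12$, we have $\mu\le\mu_+$, so $D(r)\ge s(r-r_+)^2$ by (5).
- For $q_0\le r<\frac12$, we have $\mu=\mu_-$. So $Q(r)\ge0$ by (6), and then $D(r)\ge0$ by (7).
- For $r<q_0$, we have $D(r)=\alpha r$.

For $\frac14\le r\le\frac9{20}$, part (a) gives
$$D(r)\ge\frac r2-\Bigl(2r-\frac12\Bigr)(1-r)=2\Bigl(r-\frac12\Bigr)^2\ge\frac1{200}\ge\frac r{90}.$$
For $r<\frac14$, the bound $D(r)\ge r/90$ is immediate.

**Part (c).** Let $H\ge100$. From $H-1<p<H-\frac12$ we get
$$s\le\frac{(2+1/(2H))^2}{2-1/H}<2.03.$$
Also $\varepsilon<0.0003$. Hence $\Pr[q>\frac9{20}]=2\varepsilon+s/10<0.21$. The formula $\delta=\frac{1-\alpha}{2Hs}$ gives $\varepsilon\le\delta\le\frac1{8H}$.

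We claim that, for $r\in[q_0,1]$,
$$|\mu(r)-\mu(r_-)|\le5|r-r_-|\qquad\text{and}\qquad Q(r)\ge5(r-r_-)^2.$$
For $r<\frac12$, both follow from $\mu=\mu_-$ and (6). For $r=\frac12+v$ with $v\ge0$, we have $r-r_-=v+\delta$, and
$$0\le\mu(r)-\mu(r_-)\le s(v+\delta)+2\varepsilon\le5(v+\delta).$$
By (5), (7) and $\mu(r)\ge\frac12$, we also have
$$Q(r)\ge(H-1)s(v-\delta)^2+v\ge5(v-\delta)^2+20\delta v=5(v+\delta)^2.$$

Now let $r$ be a random variable with values in $[q_0,1]$. By the Cauchy–Schwarz inequality and the claim,
$$\mathrm{Cov}(r,\mu(r))\le\sqrt{\mathbb E(r-r_-)^2\cdot\mathbb E(\mu(r)-\mu(r_-))^2}\le5\,\mathbb E(r-r_-)^2\le\mathbb EQ(r).$$
Expanding both ends and cancelling $\mathbb E[r\mu(r)]$ gives
$$H\cdot\mathbb E[\mu(r)(1-r)]\le\mathbb E[r]\cdot\bigl(\kappa+\mathbb E[\mu(r)]\bigr).\qquad∎$$
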